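# A Janson inequality for matrix-valued U-statistics with nonnegative definite kernels of any order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a matrix version of Janson's lower tail inequality. It applies to finite sums of square-integrable, nonnegative definite $d\times d$ random matrices, each a function of some members of an independent sequence. The bound is sub-Gaussian with prefactor $d$, and its constants do not depend on the order of the summands. It involves one deterministic parameter, in which a pair of overlapping summands is counted as one of them times the norm of the other. The lower matrix Chernoff bound is a special case. For nonnegative definite kernels of fixed order $m$ we also bound the lower tail by ordinary matrix second moments, at the price of a factor $(\log d)^{m/2}$ whose exponent cannot be lowered.

## 1. Introduction.

Exponential inequalities for U-statistics go back to W. Hoeffding [10]. For real-valued kernels they now come in two kinds. The two-sided bounds of Giné, Latała and Zinn [8] and Adamczak [1] involve many norms of the kernel, and their decay gets slower as the order grows. For sums of products of independent Bernoulli variables, the *lower* tail is much simpler: by Janson's inequality [12, 13] it is sub-Gaussian, with one explicit parameter and no dependence on the order.

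Bounds of the first kind are available for matrices. Minsker and Wei [18] proved Rosenthal-type inequalities for degenerate matrix-valued U-statistics of order 2, with the aim of using only computable parameters. Bandeira, Lucca, Nizić-Nikolac and van Handel [4] treated chaoses of any fixed order. However, for Gram matrices, information matrices and graph Laplacians, one often needs only a lower bound on the smallest eigenvalue. For independent summands such bounds require very little: see [3, 24] for the bounded case and [19, 25] for the case of two finite moments.

This paper establishes a matrix bound of the second kind. Let $\chi_\alpha$ indicate that a set $S_\alpha$ is contained in a random set with independently chosen elements, and let $U=\sum_\alpha\chi_\alpha A_\alpha$, where the $A_\alpha$ are fixed nonnegative definite $d\times d$ matrices. We show that
$$
\Pr\big(\lambda_{\max}(\mathbb EU-U)\ge t\big)\le d\,e^{-t^2/(16\|\bar\Delta\|)},\qquad
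\bar\Delta=\sum_{S_\alpha\cap S_\beta\ne\emptyset}\mathbb E[\chi_\alpha\chi_\beta]\,\|A_\beta\|\,A_\alpha ,
$$
whatever the sizes of the sets. For $d=1$ this is the sub-Gaussian form of Janson's inequality, with 16 in place of 2. Our most general result, Theorem 3.2, covers arbitrary nonnegative definite kernels of independent variables and needs no monotonicity. For independent summands it reduces to the lower matrix Chernoff bound with the same constants.

The weights $\|A_\beta\|$ are needed: the inequality fails if $\|A_\beta\|A_\alpha$ is replaced by $A_\beta A_\alpha$. For nonnegative definite kernels of fixed order $m$, we show that products of the latter kind still control the lower tail, with $(\log d)^{m/2}$ in place of $(\log d)^{1/2}$. None of our results concerns the upper tail.

Other matrix inequalities under dependence address different situations. The results of [2, 15] concern linear functions of weakly dependent binary variables. The matrix Efron–Stein inequalities of [20] apply to general functions, but their exponential form requires exponential moments of a random variance proxy.

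The classical proofs of Janson's inequality [5, 12, 21] rest on Harris's correlation inequality. They do not carry over, because the matrix exponential is not monotone in the semidefinite order. We instead use an induction on the variables in which each summand carries a penalty for its expected overlap with the others. A summand is deleted once the penalty exceeds its contribution, so deletion costs nothing, and afterwards no variable has a large effect. Removing clustered summands is familiar from the deletion method for scalar upper tails [14].

## 2. Notation and background material.

We write $\mathbb H^d$ for the self-adjoint $d\times d$ matrices, $\preceq$ for the semidefinite order and $I$ for the identity. The symbols $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $|\cdot|$ denote the spectral, Frobenius and Euclidean norms. We put $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Positive constants $C,c$ are absolute, while $C_m,c_m$ depend only on $m$. Their values may change from line to line.

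Section 3 states the Janson-type inequalities. Section 4 compares them with known moment inequalities and gives the bound by matrix second moments. All proofs are in Section 5.

### 2.1. Background on U-statistics.

Let $X_1,\dots,X_n$ be independent random variables with values in arbitrary measurable spaces, and write $X_S=(X_i)_{i\in S}$. A *family of kernels* $\mathbf H=(H_\alpha)$ consists of finitely many nonempty sets $S_\alpha\subseteq[n]$, not necessarily distinct, and measurable $\mathbb H^d$-valued functions $H_\alpha=H_\alpha(X_{S_\alpha})\succeq0$. The associated generalized U-statistic is
$$
U=\sum_\alpha H_\alpha ,
$$
and its order is $\max_\alpha|S_\alpha|$. We write $\mathbb E_i=\mathbb E[\,\cdot\mid X_1,\dots,X_i]$. Conditional expectations are computed by integrating out the remaining variables, so those of bounded functions are defined at every point.

## 3. Main results.

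We first recall the two inequalities that we are going to combine.

**Lemma 3.1** (Matrix Chernoff inequality [24]). *Let $H_1,\dots,H_n$ be independent with $0\preceq H_i\preceq I$, and let $\mu=\lambda_{\min}(\sum_i\mathbb EH_i)$. For $0<s\le\mu$,*
$$
\Pr\Big(\lambda_{\min}\Big(\sum_iH_i\Big)\le s\Big)\le d\,e^{-\mu}(e\mu/s)^s .
$$

**Lemma 3.2** (Janson's inequalities [12, 13]). *Let the $X_i$ be Bernoulli variables, $\chi_\alpha=\prod_{i\in S_\alpha}X_i$, $U=\sum_\alpha\chi_\alpha$ and $\mu=\mathbb EU$. Let $\delta$ be the sum of $\mathbb E\chi_\alpha\chi_\beta$ over ordered pairs $\alpha\ne\beta$ with $S_\alpha\cap S_\beta\neq\emptyset$. Then, for $t\ge0$,*
$$
\Pr(U\le\mu-t)\le e^{-t^2/(2(\mu+\delta))},\qquad \Pr(U=0)\le e^{-\mu+\delta/2}.
$$

### 3.1. Matrix polynomials in Bernoulli variables.

**Theorem 3.1.** *Let the $X_i$ be independent Bernoulli variables with arbitrary means $p_i$. Let $\chi_\alpha=\prod_{i\in S_\alpha}X_i$ and $U=\sum_\alpha\chi_\alpha A_\alpha$, where the $A_\alpha\succeq0$ are fixed elements of $\mathbb H^d$. Define*
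$$
\bar\Delta=\sum_{(\alpha,\beta):\,S_\alpha\cap S_\beta\ne\emptyset}\mathbb E[\chi_\alpha\chi_\beta]\,\|A_\beta\|\,A_\alpha ,\tag{3.1}
$$
*where the pairs with $\alpha=\beta$ are included. Then for all $t>0$,*
$$
\Pr\big(\lambda_{\max}(\mathbb EU-U)\ge t\big)\le d\exp\Big(-\frac{t^2}{16\|\bar\Delta\|}\Big).
$$

*Proof.* See Section 5.2.1. ∎

The same bound therefore holds for the event $\lambda_{\min}(U)\le\lambda_{\min}(\mathbb EU)-t$.

**Example 1.** Let $F$ be a graph without isolated vertices, possibly depending on $N$, and let $\alpha$ range over its copies in the complete graph on $N$ vertices. Let $\chi_\alpha$ indicate that the copy is present in $G(N,p)$. Let $A_\alpha$ be the orthogonal projection onto the vectors with zero sum supported on the vertices of the copy. Then $U$ is a weighted graph Laplacian.

On the orthogonal complement of the constant vectors, symmetry gives $\mathbb EU=\mu I$ and $\bar\Delta=\omega\mu I$. Here $\omega$ is the expected number of copies sharing an edge with a given copy, itself included, conditionally on its presence. Hence the spectral gap of $U$ exceeds $(1-\varepsilon)\mu$ with probability at least $1-Ne^{-\varepsilon^2\mu/(16\omega)}$.

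For triangles, $\mu=N(N-2)p^3/3$ and $\omega=1+3(N-3)p^2$. The gap thus exceeds $\mu/2$ with high probability once $N^2p^3\ge C\log N$. This order is optimal, since for $N^2p^3\le c\log N$ some vertex typically lies in no triangle [22].

### 3.2. U-statistics with arbitrary nonnegative definite kernels.

For $i\in[n]$, let $\mathcal P_i$ be the set of ordered pairs $(\alpha,\beta)$ with $i\in S_\alpha\cap S_\beta$, *excluding* the pairs $(\alpha,\alpha)$ with $i=\max S_\alpha$. Define
$$
\Delta(\mathbf H)=\sum_{i=1}^n\ \sum_{(\alpha,\beta)\in\mathcal P_i}\mathbb E\big[\,\mathbb E_i\|H_\beta\|\cdot\mathbb E_iH_\alpha\,\big].\tag{3.2}
$$
This matrix is deterministic and nonnegative definite. It is homogeneous of degree 2 in $\mathbf H$ and increases with each $H_\alpha$ in the semidefinite order. It depends on the numbering of the variables, which we may choose freely. It vanishes when the $S_\alpha$ are distinct singletons.

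**Theorem 3.2.** *Let $\mathbf K$ be a family of kernels with $0\preceq K_\alpha\prec I$. Then for every $\Theta\in\mathbb H^d$,*
$$
\mathbb E\operatorname{tr}\exp\Big(\Theta+\sum_\alpha\log(I-K_\alpha)\Big)\le\operatorname{tr}\exp\Big(\Theta-\sum_\alpha\mathbb EK_\alpha+2\Delta(\mathbf K)\Big).\tag{3.3}
$$

*Proof.* See Section 5.2.2. ∎

Unbounded kernels are covered by taking $K_\alpha=I-e^{-\theta H_\alpha}$. The consequences below are proved in Section 5.2.3.

**Corollary 3.1.** *Let $\mathbf H$ be a family of nonnegative definite kernels with $\mathbb E\|H_\alpha\|^2<\infty$. Put $V=\sum_\alpha\mathbb EH_\alpha^2+4\Delta(\mathbf H)$ and $v=\|V\|$.*

*(a) For all $t>0$,*
$$\Pr\big(\lambda_{\max}(\mathbb EU-U)\ge t\big)\le d\,e^{-t^2/(2v)}.$$

*(b) For $t\ge\sqrt{2v}$, the factor $d$ in (a) can be replaced by $2\operatorname{tr}(V)/v$.*

*(c) Suppose that $\|H_\alpha\|\le1$ for all $\alpha$, and let $\nu=\lambda_{\min}(\mathbb EU-2\Delta(\mathbf H))$. For $0<s\le\nu$,*
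$$
\Pr(\lambda_{\min}(U)\le s)\le d\,e^{-\nu}(e\nu/s)^s,\qquad\Pr(U\text{ is singular})\le d\,e^{-\nu}.
$$

For distinct singletons, (c) is exactly Lemma 3.1, and (a) is the second moment bound of [25, Appendix A]. As in Suen's scalar inequality [23], the summands need not be monotone functions of the sample.

**Remark 3.1** (The Poisson regime). In the setting of Theorem 3.1, suppose that $\|A_\alpha\|\le1$ and $p_i\le p\le1/3$. Let $\mu=\lambda_{\min}(\mathbb EU)$, and let $\Delta_0$ be the part of (3.1) with $\alpha\ne\beta$. We have
$$
\mathbb E[\mathbb E_i\chi_\alpha\,\mathbb E_i\chi_\beta]=\mathbb E[\chi_\alpha\chi_\beta]\prod_{j\in S_\alpha\cap S_\beta,\ j>i}p_j .
$$
Summing over $i$ gives $(1-p)\Delta(\mathbf H)\preceq\Delta_0+p\,\mathbb EU$. Part (c) then yields a matrix version of the second inequality in Lemma 3.2:
$$
\Pr(U\text{ is singular})\le d\exp\Big(-\frac{(1-3p)\mu-2\|\Delta_0\|}{1-p}\Big).
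$$

For classical U-statistics the parameter has the same shape as Hoeffding's formula for the variance.

**Corollary 3.2.** *Let the $X_i$ be i.i.d. Let $H=H(X_1,\dots,X_m)\succeq0$ be a permutation-symmetric kernel of any order $m\le n$ with $\mathbb E\|H\|^2<\infty$, and let $U_n=\binom nm^{-1}\sum_{|S|=m}H(X_S)$. Put*
$$
W_j=\mathbb E\big[\mathbb E_j\|H\|\cdot\mathbb E_jH\big],\qquad \tau=\Big\|\sum_{j=1}^m\binom mj^2\binom nj^{-1}W_j\Big\|.
$$
*Then $\Pr\big(\lambda_{\max}(\mathbb EH-U_n)\ge t\big)\le d\,e^{-t^2/(8\tau)}$ for all $t>0$.*

**Example 2.** Consider a Gram matrix built from those pairs of observations that are close to each other. Let $m=2$, and normalize so that $\mathbb EH=I$. Suppose that $\|H\|\le(\kappa/\rho)\mathbf 1_B$, where $\Pr((x,X_2)\in B)\le\rho$ for all $x$. Then $W_1\preceq\kappa I$ and $W_2\preceq(\kappa/\rho)I$. So $U_n\succeq I/2$ with probability at least $1-e^{-t}$ whenever
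$$
\min(n,\,n^2\rho)\ge C\kappa\,(t+\log d).
$$
Hoeffding's reduction to $\lfloor n/2\rfloor$ independent pairs [10] requires $n\rho\ge C\kappa(t+\log d)$ instead. It gives nothing in the sparse regime $n\rho\le1$.

## 4. Bounds in terms of matrix second moments.

The inequalities of [18] and [4] are two-sided and allow indefinite kernels. In [18, Theorem 3.1] the matrix variance is accompanied by the norm of a block matrix and by a maximal term, and confidence $1-e^{-t}$ requires moments of order $t$. In [4, Theorem 2.4], the largest norm among a family of flattenings is multiplied by $\log^{m/2}(d+n)$.

The results of Section 3 need none of these extra terms. On the other hand, the weights $\|H_\beta\|$ ignore the directions in which the summands act. The next theorem takes directions into account and still uses only second moments.

**Theorem 4.1.** *Let $U=\sum_{|S|=m}H_S(X_S)$, where $H_S\succeq0$ and $\mathbb E\|H_S\|^2<\infty$. Put*
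$$
D_T=\sum_{S\supseteq T}H_S,\qquad\sigma_k^2=\Big\|\sum_{|T|=k}\mathbb ED_T^2\Big\|.
$$
*For every $t\ge1$, with probability at least $1-e^{-t}$,*
$$
\lambda_{\max}(\mathbb EU-U)\le C_m\sum_{k=1}^m\sigma_k\,(t+\log d)^{k/2}.
$$

*Proof.* See Section 5.3. ∎

Example 1 of [18] shows that the matrix variance does not control a chaos of order 2. A related effect survives for lower tails, and it explains the form of both Theorem 3.1 and Theorem 4.1. The graph used below is a relative of the Kikuchi graphs of [26].

**Example 3.** Fix $m\ge2$ and let $b$ be a large integer. Choose a prime $n$ between $b^{m(m+1)}$ and $2b^{m(m+1)}$. Put $\mu=\binom bm$ and define $p$ by $n^{m-1}p^m=m!\,\mu$. Let $X_i$, $i\in\mathbb Z_n$, be independent Bernoulli variables with mean $p$.

Form a bipartite graph whose vertices are the $(b-m)$-subsets $x$ of $\mathbb Z_n$ and the $b$-subsets $y$ with zero sum. Join $x$ to $y$ when $x\subset y$. For an edge $\alpha=xy$, let
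$$
S_\alpha=y\setminus x,\qquad A_\alpha=(\mathbf e_x-\mathbf e_y)(\mathbf e_x-\mathbf e_y)^*,
$$
where $\mathbf e_x,\mathbf e_y$ are standard basis vectors. Let $U=\sum_\alpha\chi_\alpha A_\alpha$, and let $\bar\Delta^\circ$ be the sum (3.1) restricted to the pairs with $A_\alpha A_\beta\ne0$. In Section 5.4 we check that $\log d\le C_mb\log b$ and
$$
\|\bar\Delta^\circ\|\le5\mu,\qquad\max_k\sigma_k^2\le C_m\mu,\qquad\Pr\big(\lambda_{\max}(\mathbb EU-U)\ge\mu/6\big)\ge\tfrac12.\tag{4.1}
$$

Since $\mu\asymp b^m$ is much larger than $\log d$, Theorem 3.1 becomes false, whatever the constant, if orthogonal pairs are dropped from (3.1). The same happens if $\|A_\beta\|A_\alpha$ is replaced by $A_\beta A_\alpha$. Moreover, the deviation in (4.1) is at least
$$c_m\max_k\sigma_k\,(\log d/\log\log d)^{m/2},$$
so the exponent $m/2$ in Theorem 4.1 cannot be lowered.

## 5. Proofs.

### 5.1. Tools from matrix analysis and probability.

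We use without comment that $\operatorname{tr}\exp$ is monotone in the semidefinite order and that $\log M\preceq M-I$ for $M\succ0$. The first lemma follows from Lieb's concavity theorem [16]; see [24, Corollary 3.3].

**Lemma 5.1.** *If $\Theta\in\mathbb H^d$ is fixed and $Z\in\mathbb H^d$ is random with $e^Z$ integrable, then $\mathbb E\operatorname{tr}e^{\Theta+Z}\le\operatorname{tr}\exp(\Theta+\log\mathbb Ee^Z)$.*

The second lemma handles one step of the induction for Theorem 3.2.

**Lemma 5.2.** *Let $0\preceq K_a\prec I$ be finitely many matrices and let $P,N\succeq0$. Let $\ell\ge\sum_a\|K_a\|+\|P\|+\|N\|$ and put $\lambda_a=\ell-\|K_a\|$. Suppose that $\lambda_a\le1/2$ whenever $K_a\ne0$, and that $\ell\le1/2$ unless $P=N=0$. Then*
$$
\exp\Big(\sum_a\log(I-K_a)-P+N\Big)\preceq I-\sum_a(1-2\lambda_a)K_a-(1-\ell)P+(1+\ell)N .
$$

*Proof.* Discard the matrices that vanish. If $P=N=0$ and at most one $K_a$ remains, the claim is immediate. Otherwise the assumptions force $\|K_a\|\le1/2$ for every $a$. With $\gamma=2\log2$, we then have $M_a:=-\log(I-K_a)\preceq\gamma K_a$.

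Expand the exponential into words in the letters $M_a,P,N$. A word of length $j$ has coefficient $\pm1/j!$. The empty word, the powers of a single $M_a$ and the one-letter words $P,N$ add up to $I-\sum_aK_a-P+N$.

Any other word $Y_1\cdots Y_j$ has $j\ge2$. Since $|Yz|^2\le\|Y\|\langle z,Yz\rangle$ for $Y\succeq0$, it satisfies
$$
|\langle z,Y_1\cdots Y_jz\rangle|\le\frac12\Big(\frac{\langle z,Y_1z\rangle}{\|Y_1\|}+\frac{\langle z,Y_jz\rangle}{\|Y_j\|}\Big)\prod_{l=1}^j\|Y_l\| .
$$
The set of these words is closed under reversal, so the two terms contribute equally. Put $f(x)=(e^x-1)/x$ and $\sigma=\sum_a\|M_a\|+\|P\|+\|N\|$. Grouping the words by their first letter, we find that their total is at most
$$
\sum_a\big(f(\sigma)-f(\|M_a\|)\big)M_a+\big(f(\sigma)-1\big)(P+N).
$$

The function $f$ is increasing and convex. We have $\|M_a\|\le\log2$ and $\sigma-\|M_a\|\le\gamma\lambda_a\le\log2$, so
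$$
f(\sigma)-f(\|M_a\|)\le2\lambda_a\big(f(2\log2)-f(\log2)\big)=2\lambda_a/\gamma .
$$
Thus the first sum is at most $\sum_a2\lambda_aK_a$. If $P+N\neq0$, then $\sigma\le\gamma\ell\le\log2$, and $f(\sigma)-1\le2\ell(f(\log2)-1)\le\ell$. ∎

The last lemma does not involve the dimension. The way its proof replaces the dimension by a trace comes from [11, 17]. Let $\psi(x)=x/(1+2x)$. Diagonalizing $M\succeq0$ shows that
$$
\langle z,\psi(M)z\rangle=\min_y\Big\{\tfrac12|y|^2+\langle z+y,M(z+y)\rangle\Big\}.\tag{5.1}
$$

**Lemma 5.3.** *Let $(M_j)$ be finitely many independent nonnegative definite random matrices of a common size, and let $(M_j')$ be an independent copy of the sequence. For $r\ge2$,*
$$
\Pr\Big(\lambda_{\max}\Big(\sum_j\big(\psi(M_j')-M_j\big)\Big)\ge r\Big)\le4e^{-r}\sum_j\mathbb E\operatorname{tr}M_j^2 .
$$

*Proof.* We may assume that the right side is finite. Call the sum $Y$ and let $g(x)=x/(1+x)$. For $x\ge0$ we have $e^{-x}\le1-g(x)$. We also have $e^{\psi(x)}\le1+g(x)$, because $\psi=g/(1+g)$. Repeated use of Lemma 5.1 gives $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}I$. Therefore
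$$
\mathbb E\operatorname{tr}(e^Y-I-Y)\le-\mathbb E\operatorname{tr}Y\le2\sum_j\mathbb E\operatorname{tr}M_j^2 .
$$
The function $e^x-1-x$ is nonnegative, and it is at least $e^r/2$ for $x\ge r\ge2$. Markov's inequality completes the proof. ∎

### 5.2. Proofs of results in Section 3.

#### 5.2.1. Proof of Theorem 3.1.

We may assume that all $p_i>0$. Write $p_S=\prod_{i\in S}p_i$ and $a_\alpha=\|A_\alpha\|$. For the induction we allow empty sets $S_\alpha$. We also fix any symmetric relation $\sim$ such that $\alpha\sim\beta$ whenever $S_\alpha\cap S_\beta\ne\emptyset$. Define the *loads* and the *penalized mean* by
$$
L_\alpha=\sum_{\beta\sim\alpha}a_\beta\,p_{S_\beta}\Big(\frac2{p_{S_\alpha\cap S_\beta}}-1\Big),\qquad\Lambda=\sum_\alpha p_{S_\alpha}(1-2L_\alpha)A_\alpha .
$$
We prove by induction on $n$ that
$$
\mathbb E\operatorname{tr}e^{\Theta-U}\le\operatorname{tr}e^{\Theta-\Lambda}\qquad\text{for all }\Theta\in\mathbb H^d.\tag{5.2}
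$$
For $n=0$ this holds because $U\succeq\Lambda$.

*Step 1: deletion.* Remove every $\alpha$ with $L_\alpha>1/2$. This decreases $U$. It increases $\Lambda$, because the removed terms are nonpositive and the remaining loads decrease. So we may assume that $L_\alpha\le1/2$ for all $\alpha$.

*Step 2: the effect of one variable.* Let $p=p_1$, let $\mathcal O=\{\alpha:1\in S_\alpha\}$, and let $\mathcal R$ be its complement. Put
$$
u_\alpha=p_{S_\alpha\setminus\{1\}},\qquad D=\sum_{\alpha\in\mathcal O}u_\alpha A_\alpha,\qquad\ell=\sum_{\alpha\in\mathcal O}u_\alpha a_\alpha,\qquad\lambda=(1-p)\ell .
$$
For $\alpha,\beta\in\mathcal O$ we have $2/p_{S_\alpha\cap S_\beta}-1\ge1/p$. Hence $\ell\le L_\alpha$ for $\alpha\in\mathcal O$, and so $\ell\le1/2$.

Given $X_1=0$, only the family $\mathcal R$ remains. Call its penalized mean $B$.

Given $X_1=1$, we get the family with the sets $S_\alpha\setminus\{1\}$ and the same relation $\sim$. In this family the load of $\alpha\in\mathcal O$ is $L_\alpha-\lambda$. Indeed, the term of $\beta\in\mathcal O$ becomes $a_\beta p_{S_\beta}(2/p_{S_\alpha\cap S_\beta}-1/p)$, and the other terms do not change. Its penalized mean is therefore $B+P-N$, where
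$$
P=\sum_{\alpha\in\mathcal O}u_\alpha\big(1-2(L_\alpha-\lambda)\big)A_\alpha,\qquad
N=2\sum_{\substack{\alpha\in\mathcal R,\ \beta\in\mathcal O\\ \alpha\sim\beta}}u_\alpha u_\beta\,a_\beta\Big(\frac2{p_{S_\alpha\cap S_\beta}}-1\Big)A_\alpha .
$$
In this notation,
$$
\Lambda=B+p\,(P-N-2\lambda D).\tag{5.3}
$$

Clearly $N\succeq0$, and Step 1 gives $0\preceq P\preceq D$. Now bound $\|N\|$ by replacing $A_\alpha$ with $a_\alpha$, and sum over $\alpha$ first. The inner sum is part of the new load of $\beta$, so
$$\|N\|\le2\sum_{\beta\in\mathcal O}u_\beta a_\beta(L_\beta-\lambda).$$
Adding the triangle inequality for $P$, we obtain the key estimate
$$
\|P\|+\|N\|\le\ell\le1/2 .
$$
By the Cauchy–Schwarz inequality, it implies $(N-P)^2\preceq\ell(P+N)$.

*Step 3: damping.* Given $X_1=1$, multiply each $A_\alpha$ with $\alpha\in\mathcal O$ by $w=1-\lambda$. This decreases $U$. The penalties of pairs inside $\mathcal O$ are multiplied by $w^2\le w$, and all other terms involving $\mathcal O$ are multiplied by $w$. So the new penalized mean is at least $B+w(P-N)$.

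The induction hypothesis and Lemma 5.1 give
$$
\mathbb E\operatorname{tr}e^{\Theta-U}\le\mathbb E\operatorname{tr}e^{\Theta-B+Z}\le\operatorname{tr}\exp(\Theta-B+\log\mathbb Ee^Z),\qquad Z=X_1w(N-P).
$$
For $|x|\le1$ we have $\log(1-p+pe^x)\le px+p(1-p)x^2$. Therefore
$$
\begin{aligned}
\log\mathbb Ee^Z&\preceq pw(N-P)+p\lambda w(P+N)\\
&=p\big[(1-\lambda^2)N-(1-\lambda)^2P\big]\ \preceq\ p\,(N-P+2\lambda D).
\end{aligned}
$$
By (5.3) the last expression equals $B-\Lambda$. This proves (5.2).

Finally, let $\alpha\sim\beta$ mean that the two sets intersect. Since $p_{S_\alpha}p_{S_\beta}/p_{S_\alpha\cap S_\beta}=\mathbb E\chi_\alpha\chi_\beta$, we have $\Lambda\succeq\mathbb EU-4\bar\Delta$. Applying (5.2) to the matrices $\theta A_\alpha$ with $\Theta=\theta\,\mathbb EU$ gives
$$\mathbb E\operatorname{tr}e^{\theta(\mathbb EU-U)}\le d\,e^{4\theta^2\|\bar\Delta\|}.$$
Markov's inequality with $\theta=t/(8\|\bar\Delta\|)$ completes the proof. ∎

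#### 5.2.2. Proof of Theorem 3.2.

The argument has the same three steps, but the loads are now random. Write $k_\alpha=\|K_\alpha\|$ and define
$$
L_\alpha=\sum_{i=1}^n\ \sum_{\beta:\,(\alpha,\beta)\in\mathcal P_i}\mathbb E\big[\mathbb E_ik_\beta\,\big|\,X_{S_\alpha}\big].
$$
Since $\mathbb E[\mathbb E_ik_\beta\cdot\mathbb E_iK_\alpha]=\mathbb E[\mathbb E_ik_\beta\cdot K_\alpha]$ and $K_\alpha$ is a function of $X_{S_\alpha}$,
$$
\Lambda(\mathbf K):=\sum_\alpha\mathbb EK_\alpha-2\Delta(\mathbf K)=\sum_\alpha\mathbb E\big[(1-2L_\alpha)K_\alpha\big].
$$
We use induction on $n$. For $n=0$ there are no kernels and nothing to prove.

*Step 1: deletion.* Replace each $K_\alpha$ by $K_\alpha\mathbf 1\{L_\alpha\le1/2\}$, which is still a function of $X_{S_\alpha}$. The left side of (3.3) increases. All loads decrease, so the new value of $\Lambda$ is at least $\sum_\alpha\mathbb E[(1-2L_\alpha)_+K_\alpha]\succeq\Lambda(\mathbf K)$. We may therefore assume that
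$$
L_\alpha\le1/2\quad\text{at every point where }K_\alpha\ne0.\tag{5.4}
$$

*Step 2: the effect of one variable.* Split the indices into
$$
\mathcal C=\{\alpha:S_\alpha=\{1\}\},\qquad\mathcal O=\{\alpha:1\in S_\alpha\ne\{1\}\},\qquad\mathcal R=\{\alpha:1\notin S_\alpha\}.
$$
Put $\ell=\sum_{\alpha\in\mathcal C\cup\mathcal O}\mathbb E_1k_\alpha$, and let $L_\alpha^*$ be the part of $L_\alpha$ with $i\ge2$. Then $L_\alpha=\ell-k_\alpha$ for $\alpha\in\mathcal C$, and $L_\alpha=\ell+L_\alpha^*$ for $\alpha\in\mathcal O$. For index sets $\mathcal U,\mathcal V$ write
$$
\Gamma(\mathcal U,\mathcal V)=\sum_{i\ge2}\ \sum_{(\alpha,\beta)\in\mathcal P_i\cap(\mathcal U\times\mathcal V)}\mathbb E_1\big[\mathbb E_ik_\beta\cdot\mathbb E_iK_\alpha\big].
$$
The matrix $B=\sum_{\alpha\in\mathcal R}\mathbb EK_\alpha-2\Gamma(\mathcal R,\mathcal R)$ is deterministic. Define the following functions of $X_1$:
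$$
D=\sum_{\alpha\in\mathcal O}\mathbb E_1K_\alpha,\qquad N=2\Gamma(\mathcal R,\mathcal O),
$$
$$
P=D-2\Gamma(\mathcal O,\mathcal O\cup\mathcal R)=\sum_{\alpha\in\mathcal O}\mathbb E_1\big[(1-2L_\alpha^*)K_\alpha\big].
$$
The last equality uses that $1\in S_\alpha$ for $\alpha\in\mathcal O$. Separating the terms with $i=1$ in (3.2), we get
$$
\Lambda(\mathbf K)=B+\mathbb E\Big[\sum_{\alpha\in\mathcal C}(1-2L_\alpha)K_\alpha+P-N-2\ell D\Big].\tag{5.5}
$$

Clearly $N\succeq0$. By (5.4), we have $0\preceq P\preceq D$ and $\|P\|\le\sum_{\alpha\in\mathcal O}\mathbb E_1[(1-2L_\alpha^*)k_\alpha]$. The sets $\mathcal P_i$ are symmetric, so
$$
\|N\|\le2\sum_{\beta\in\mathcal O}\sum_{i\ge2}\ \sum_{\alpha:\,(\beta,\alpha)\in\mathcal P_i}\mathbb E_1\big[\mathbb E_ik_\alpha\cdot\mathbb E_ik_\beta\big]=2\sum_{\beta\in\mathcal O}\mathbb E_1[L_\beta^*k_\beta].
$$
Adding the two bounds gives
$$
\|P\|+\|N\|\le\sum_{\alpha\in\mathcal O}\mathbb E_1k_\alpha=\ell-\sum_{\alpha\in\mathcal C}k_\alpha .\tag{5.6}
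$$
Suppose that $P$ or $N$ is nonzero at some value of $X_1$. By (5.6), some $K_\alpha$ with $\alpha\in\mathcal O$ is nonzero at a point with that first coordinate. Then (5.4) gives $\ell\le1/2$ at that value.

*Step 3: damping.* Fix $X_1$ and put $w=(1-\ell)_+$. Consider the family of kernels of $X_2,\dots,X_n$ formed by $wK_\alpha$ for $\alpha\in\mathcal O$ and $K_\alpha$ for $\alpha\in\mathcal R$, with the sets $S_\alpha\setminus\{1\}$. Its sets $\mathcal P_i$, $i\ge2$, are the original ones. Since $w^2\le w$, its value of $\Lambda$ is at least $B+w(P-N)$.

We have $\log(I-K_\alpha)\preceq\log(I-wK_\alpha)$. Apply the induction hypothesis conditionally on $X_1$, with $\Theta+\sum_{\alpha\in\mathcal C}\log(I-K_\alpha)$ in place of $\Theta$. The left side of (3.3) is then at most
$$
\mathbb E\operatorname{tr}e^{\Theta-B+Z},\qquad Z=\sum_{\alpha\in\mathcal C}\log(I-K_\alpha)-wP+wN .
$$
By (5.4) and Step 2, Lemma 5.2 applies to $(K_\alpha)_{\alpha\in\mathcal C}$, $wP$ and $wN$. Moreover, $(1-\ell)wP\succeq P-2\ell D$ and $(1+\ell)wN\preceq N$. Hence
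$$
e^Z\preceq I-\Big[\sum_{\alpha\in\mathcal C}(1-2L_\alpha)K_\alpha+P-N-2\ell D\Big].
$$
By (5.5), $\log\mathbb Ee^Z\preceq\mathbb Ee^Z-I\preceq B-\Lambda(\mathbf K)$. Lemma 5.1 now gives (3.3). ∎

#### 5.2.3. Proofs of Corollaries 3.1 and 3.2.

For $\theta>0$ take $K_\alpha=I-e^{-\theta H_\alpha}$, so that $\theta H_\alpha-\theta^2H_\alpha^2/2\preceq K_\alpha\preceq\theta H_\alpha$. Put $Y=\theta(\mathbb EU-U)$. Theorem 3.2 gives $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}e^{\theta^2V/2}$, and (a) follows with $\theta=t/v$.

For (b) we argue as in [17]. Since $\mathbb EY=0$ and the exponential is convex,
$$
\mathbb E\operatorname{tr}(e^Y-I-Y)\le\operatorname{tr}(e^{\theta^2V/2}-I)\le\frac{\operatorname{tr}V}{v}\,e^{\theta^2v/2}.
$$
Take $\theta=t/v$ and apply Markov's inequality as in Lemma 5.3, with $r=\theta t\ge2$.

For (c) take $K_\alpha=\kappa H_\alpha$ with $\kappa=1-e^{-\theta}$. Then $-\theta H_\alpha\preceq\log(I-K_\alpha)$. Since $\kappa^2\le\kappa$, Theorem 3.2 gives $\mathbb E\operatorname{tr}e^{-\theta U}\le d\,e^{-\kappa\nu}$. Choose $e^\theta=\nu/s$ for the first bound, and let $\theta\to\infty$ for the second.

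For Corollary 3.2, note that if $i$ is the $j$-th smallest element of $S\cap T$, then
$$\mathbb E\big[\mathbb E_i\|H(X_T)\|\cdot\mathbb E_iH(X_S)\big]=W_j.$$
By a union bound, the proportion of ordered pairs of $m$-sets with $|S\cap T|\ge j$ is at most $\binom mj^2/\binom nj$. The terms $\mathbb EH^2\preceq W_m$ of $V$ are covered by the diagonal pairs excluded from the $\mathcal P_i$. Thus $v\le4\tau$ for $U_n$, and (a) applies. ∎

### 5.3. Proof of Theorem 4.1.

We decouple by a random coloring [7] and then treat one color at a time, enlarging the space at each step as in [9]. The dimension of the enlarged space is replaced by a trace, which is how the factor $\log n$ was removed in [18]. Put $r=4(t+\log d)$ and $s=\sum_k\sigma_kr^{k/2}$. We may assume that $s>0$.

*Step 1: coloring.* Color the indices independently and uniformly with the colors $1,\dots,m$. Call a set *rainbow* if its elements have distinct colors. Define
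$$
G_S=\frac{m^m}{m!}\,\mathbf 1\{S\text{ is rainbow}\}\,H_S,\qquad F_T=\sum_{S\supseteq T}G_S .
$$
The average of $F_\emptyset$ over the colorings is $U$.

The average of $\sum_{|T|=k}F_T^2$ has the form $\sum_{S,S'}\phi(|S\cap S'|)H_SH_{S'}$, where $\phi$ depends only on $k$ and $m$, and $\phi(j)=0$ for $j<k$. Such a function on $\{0,\dots,m\}$ is a linear combination of the functions $\binom jl$ with $k\le l\le m$. The average is therefore the same linear combination of the matrices $\sum_{|T|=l}D_T^2$. Hence
$$
\Big\|\sum_{|T|=k}\mathbb EF_T^2\Big\|\le C_m\sum_{l\ge k}\sigma_l^2\le C_ms^2r^{-k},\qquad1\le k\le m.\tag{5.7}
$$

*Step 2: replacing one color.* Fix the coloring, and let $X'$ be an independent copy of the sample. Let $\mathcal T_k$ consist of the rainbow sets that use only the colors $1,\dots,k$, so that $\mathcal T_0=\{\emptyset\}$. For an array $z=(z_T)_{T\in\mathcal T_k}$ of vectors in $\mathbb C^d$, put
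$$
Q_k(z)=\sum_S\big\langle z^S,G_S^{(k)}z^S\big\rangle,\qquad z^S=\sum_{T\in\mathcal T_k,\ T\subseteq S}z_T .
$$
The superscript $(k)$ means that the variables of colors $1,\dots,k$ are taken from $X'$.

Let $a_l=(s/r)(4mr)^{-l}$. Equip the arrays indexed by $\mathcal T_{k-1}$ with the squared Hilbert norm $\sum_Ta_{|T|}|z_T|^2$. For $j$ of color $k$, let $M_j\succeq0$ be the operator representing the part of $Q_{k-1}$ that comes from the sets $S\ni j$.

Each rainbow $m$-set has exactly one element of color $k$. So $\sum_jM_j$ represents $Q_{k-1}$, and the $M_j$ are independent given the variables of the other colors. Apply Lemma 5.3 conditionally. Given $z$, let $y^{(j)}$ be the minimizer in (5.1) for $M_j'$, and extend $z$ to $\mathcal T_k$ by $z_{T\cup\{j\}}=y^{(j)}_T$. Outside the exceptional event of the lemma, every $z$ and its extension satisfy
$$
Q_k(z)+\frac12\sum_{T\in\mathcal T_k\setminus\mathcal T_{k-1}}a_{|T|-1}|z_T|^2\le Q_{k-1}(z)+r\sum_{T\in\mathcal T_{k-1}}a_{|T|}|z_T|^2.\tag{5.8}
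$$

In orthonormal coordinates, the $(T,T')$ block of $M_j$ is $(a_{|T|}a_{|T'|})^{-1/2}F^{(k-1)}_{T\cup T'\cup\{j\}}$. A rainbow set of size $l$ arises as $T\cup T'\cup\{j\}$ in at most $3^{l-1}$ ways, because $j$ must be its element of highest color. Let $\Omega_0$ be the union of the $m$ exceptional events. Averaging also over the coloring and using (5.7), we get
$$
\Pr(\Omega_0)\le4e^{-r}\sum_{l=1}^m3^{l-1}a_{l-1}^{-2}\sum_{|T|=l}\mathbb E\operatorname{tr}F_T^2\le C_m\,d\,r^me^{-r}.\tag{5.9}
$$

*Step 3: using positivity.* Outside $\Omega_0$, start from a unit vector $z_\emptyset=u$ and sum (5.8) over $k$. Since $mra_0=ms$ and $mra_l=a_{l-1}/4$,
$$
Q_m(z)+\frac14\sum_{T\ne\emptyset}a_{|T|-1}|z_T|^2\le\langle u,F_\emptyset u\rangle+ms .
$$
Let primes denote evaluation at $X'$. The kernels are nonnegative definite, so dropping the quadratic terms in $z^S-u$ gives
$$
Q_m(z)\ge\langle u,F'_\emptyset u\rangle+2\operatorname{Re}\sum_{T\ne\emptyset}\langle F'_Tu,z_T\rangle .
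$$
Minimizing over the $z_T$ with $T\neq\emptyset$, we conclude that outside $\Omega_0$,
$$
W:=F'_\emptyset-F_\emptyset-\sum_{T\ne\emptyset}\frac4{a_{|T|-1}}(F'_T)^2-msI\preceq0 .
$$

*Step 4: averaging.* We always have $\lambda_{\max}(W)\le\|F'_\emptyset-F_\emptyset\|_{\mathrm F}$. The matrix $F_\emptyset-F_{\{i\}}$ does not depend on $X_i$. So the Efron–Stein inequality [6], applied given the coloring, yields
$$
\mathbb E\|F'_\emptyset-F_\emptyset\|_{\mathrm F}^2\le2\sum_i\mathbb E\operatorname{tr}F_{\{i\}}^2\le C_mds^2 .
$$
By (5.9) and the Cauchy–Schwarz inequality,
$$
\mathbb E\,\lambda_{\max}(W)_+\le C_m\,s\,d\,r^{m/2}e^{-r/2}\le C_m\,s\,e^{-t}.
$$
By (5.7), $\mathbb E[W\mid X_1,\dots,X_n]\succeq\mathbb EU-U-C_msI$. Jensen's inequality now gives
$$
\mathbb E\big(\lambda_{\max}(\mathbb EU-U)-C_ms\big)_+\le C_m\,s\,e^{-t},
$$
and Markov's inequality completes the proof. ∎

### 5.4. Calculations related to Example 3.

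All asymptotics are for $b\to\infty$ with $m$ fixed. The choice of parameters gives $np\asymp b^{m+2}$ and $bp\to0$. Also $d\le2n^b$, so $\log d\le C_mb\log b$.

*The mean.* There are $n^{m-1}$ ordered $m$-tuples in $\mathbb Z_n$ with a prescribed sum. Only $O(bn^{m-2})$ of them have a repetition or meet a given $x$. So every vertex $x$ has degree $(1+o(1))n^{m-1}/m!$, and its expected number of present edges is $(1+o(1))\mu$. For a vertex $y$ this number is $\mu p^m$. Since $\mathbb EU$ is a weighted Laplacian, $\|\mathbb EU\|\le(2+o(1))\mu$.

*The second moments.* We have $A_\alpha A_\beta\ne0$ only if the two edges share a vertex. Condition on $\chi_\alpha=1$. The expected number of other present edges that share both a vertex and a variable with $\alpha$ is at most
$$
\sum_{j=1}^{m-1}\binom mj\big(n^{m-j-1}+b^{m-j}\big)p^{m-j}=O\Big(\frac\mu{np}+bp\Big)=o(1).
$$
As $\|A_\beta\|=2$, this gives $\bar\Delta^\circ\preceq(2+o(1))\mathbb EU$, and so $\|\bar\Delta^\circ\|\le5\mu$.

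Next, $\pm(A_\alpha A_\beta+A_\beta A_\alpha)\preceq A_\alpha^2+A_\beta^2=2A_\alpha+2A_\beta$. Hence the sum (3.1) with $A_\beta A_\alpha$ in place of $\|A_\beta\|A_\alpha$ has norm at most $\|\bar\Delta^\circ\|$. In the same way, after grouping the edges with equal sets $S_\alpha$,
$$
\sum_{|T|=k}\mathbb ED_T^2=\sum_{\alpha,\beta}\binom{|S_\alpha\cap S_\beta|}k\mathbb E[\chi_\alpha\chi_\beta]A_\alpha A_\beta\preceq2^m\bar\Delta^\circ .
$$

*The deviation.* Let $R=\{i:X_i=1\}$, and let $u$ be the indicator vector of the vertices that are subsets of $R$. For a present edge $xy$ we have $x\subseteq R$ if and only if $y\subseteq R$. Thus $Uu=0$.

Let $N_1$ and $N_2$ be the numbers of vertices $x\subseteq R$ and $y\subseteq R$, and put $N_0=(np)^{b-m}/(b-m)!$. By Chebyshev's inequality, $|R|=np(1+O(b^{-3/2}))$ with probability $1-o(1)$. On this event $N_1=(1+o(1))N_0$. Moreover, each $x\subseteq R$ has at most $|R|^{m-1}=o(n^{m-1})$ neighbors $y\subseteq R$, so
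$$
\langle u,(\mathbb EU)u\rangle=(1+o(1))\,\mu N_1 .
$$
Finally, $\mathbb EN_2\le n^{b-1}p^b/b!=N_0$, so $N_2\le4N_0$ with probability at least $3/4$. Therefore, with probability at least $3/4-o(1)$,
$$
\lambda_{\max}(\mathbb EU-U)\ge\frac{\langle u,(\mathbb EU)u\rangle}{N_1+N_2}\ge(1-o(1))\frac\mu5 .
$$
This proves (4.1). ∎
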